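# Time-Consistent Optimality and Sunk Costs in Equipment Replacement under Technological Change

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the replacement of a machine over an infinite horizon when technology changes, physical lives are at most $L$ periods, and total costs may diverge. We ask for an optimality criterion that always has optima, accepts only efficient strategies (those reaching each of their states at least cost), and is time consistent. None of the five standard criteria has all three properties. When present-value costs per period are bounded, we construct a Borel criterion that does. Its optima are average optimal and include all overtaking optima. When the bound on per-period costs tends to infinity, however slowly, and $L\ge3$, we prove that no measurable criterion has all three. Sunk costs can then no longer be ignored. On a suitable random problem, every measurable rule that consults only the date, the machine in place, and the present and future data almost surely incurs unbounded avoidable cost. We find exactly how much must be remembered in this case: a memory with $L-1$ values suffices, and one with $L-2$ values does not. Without a uniform bound on lives, no fixed finite memory suffices for a measurable rule, even when costs are bounded.

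**Key Words:** time consistency, efficient and overtaking optimal, sunk cost, finite memory

**AMS Classifications (2020):** Primary 90C39, Secondary 90B25, 03E15

## 1 Introduction and Background

A firm needs one machine indefinitely. In each period it may keep its machine or buy one of the models then on sale, and these models change over time [4]. If discounting is too weak to make total costs finite, one must first decide what it means for a replacement strategy to be optimal.

Schochetman and Smith [12, 13] examined five candidates: strong, overtaking, weakly overtaking, efficient and average optimality. They made a case for efficiency, which goes back to Halkin [7]. For equipment of bounded life, they showed that efficient strategies exist. These are average optimal when the costs of period $j$ are $o(j)$ and the optimal average is finite. They are overtaking optimal when per-period costs vanish.

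Once costs fail to vanish, however, efficiency is not time consistent in the sense of Strotz [14]. A firm that adopts a fresh efficient plan each period can end up with twice the optimal average cost. This matters because replacement decisions are ordinarily made afresh, with sunk costs disregarded. Overtaking optima are time consistent but need not exist. Average optimality is time consistent but tolerates any finite amount of waste.

In this paper, we determine when existence, efficiency and time consistency can be had together in a measurable criterion. Suppose that lives are at most $L\ge3$, and that the present-value data of period $j$ are bounded by $b_j$, where $(b_j)$ is monotone. Then such a criterion exists **if and only if $(b_j)$ is bounded**. In the bounded case we construct one. In the unbounded case, a measurable rule that always produces efficient strategies must carry information from the past, and the least number of memory values it needs is **exactly $L-1$**.

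Three lines of earlier work are close to ours.

- Solutions of Bellman's equations are known to generate efficient paths [1, 17]. The difficulty here is to select, from future data alone, a solution that every later planner will also select. For stationary random max-plus systems, Mairesse [11] obtains a solution under conditions that make it unique. Anantharam and Konstantopoulos [2] obtain stationary solutions on an enlarged probability space. Our selection requires no uniqueness, stationarity or randomization.
- Zame [19] and Lauwers [10] show that complete, equitable, Paretian *orderings* of infinite streams are nonconstructive. We ask only for a *choice* from each feasible set, as in [3], and impose no equity axiom. For bounded costs our conclusion is therefore positive.
- Xu [16] studies the memory needed to evaluate a given criterion recursively. Our lower bound applies to every measurable way of producing efficient strategies.

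Our proofs borrow three ideas. Canonical points are obtained by repeatedly taking centers, as in [6] (see also [9]). A graph of bounded width has only finitely many directions at infinity, as in [15]. Finally, our zero-one argument is the one showing that Tsirelson's equation has no strong solution [18].

Section 2 sets out the model, and section 3 defines criteria and rules. Section 4 constructs the new criterion. Section 5 proves the impossibility and memory results.

## 2 The Mathematical Model

We use the model of [13], with all amounts in present value and the state space padded so that it does not vary with time. Fix positive integers $m$ and $L$, and let

$$S=\{1,\dots,m\}\times\{1,\dots,L\}.$$

Time $j$ is the end of period $j$. In state $(k,h)$, the firm holds a machine of type $k$ that has served $h$ periods. The data $d_j$ of period $j\ge1$ consist of:

- the number $m_j\in\{1,\dots,m\}$ of types on sale;
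- the set of states in which the machine may be kept, all having $h<L$;
- real purchase prices $p_j(k)$, operating costs $\omega_j(k,h)$ and salvage values $v_j(k,h)$.

Entries for machines that cannot occur may be set to zero. Let $\|d_j\|$ be the largest absolute value of an entry of $p_j,\omega_j,v_j$. A *problem* is a sequence $d=(d_1,d_2,\dots)$. The set $\mathcal D$ of all problems carries the product Borel structure.

The set $Y_j(s)$ of decisions in period $j$ consists of $1,\dots,m_j$ (buy that type), together with $0$ (keep) when this is allowed. For $s=(k,h)$ and $y>0$, the transitions and costs are

$$f(s,0)=(k,h+1),\qquad c_j(s,0)=\omega_j(k,h+1),$$
$$f(s,y)=(y,1),\qquad c_j(s,y)=p_j(y)+\omega_j(y,1)-v_j(s).$$

Let $X_j(s)$ be the compact set of feasible strategies $x=(x_{j+1},x_{j+2},\dots)$ from state $s$ at time $j$. Write $s_N(x)$ for the state at time $N$, and $C_{j,N}(x)$ for the cost of periods $j+1,\dots,N$. For the initial state $s_0$, put $X=X_0(s_0)$ and $C_N=C_{0,N}$. Define

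$$R_j=6\sum_{i=j+1}^{j+L}\|d_i\|.$$

For a nonnegative sequence $b=(b_j)$, we use the classes

$$\mathcal D(b)=\{d:\|d_j\|\le b_j\ \ \forall j\},\qquad \mathcal D_*=\{d:\liminf_j R_j<\infty\}.$$

Every problem with bounded data lies in $\mathcal D_*$. Our first lemma is a form of the bounded time reachability of [13].

**Lemma 1** *If $x\in X_j(s)$ and $s'\in S$, there exists $z\in X_j(s')$ such that, for all $N\ge j+L$,*
$$s_N(z)=s_N(x),\qquad |C_{j,N}(z)-C_{j,N}(x)|\le R_j .$$

**Proof** The strategy $x$ buys in some period $i\le j+L$. Let $z$ buy type 1 in periods $j+1,\dots,i-1$ and copy $x$ from period $i$ on. Their costs agree after period $i$, and $|c_n|\le3\|d_n\|$ for every $n$. QED

For $u\in\mathbb R^S$, define

$$T_ju(s)=\min_{y\in Y_j(s)}\,[\,c_j(s,y)+u(f(s,y))\,].$$

Let $H$ be the space of functions on $S$ with mean zero, with the norm $\operatorname{sp}(u)=\max u-\min u$. Let $F_ju$ be $T_ju$ minus its mean. Since

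$$\min(u-u')\le T_ju-T_ju'\le\max(u-u'),$$

the map $F_j:H\to H$ is nonexpansive.

A *valuation* is a sequence $V=(V_0,V_1,\dots)$ in $H$ with $V_{j-1}=F_jV_j$ for all $j\ge1$. A strategy *conforms* to $V$ if its decision in each period $j$ attains the minimum defining $T_jV_j$. A strategy $x\in X_j(s)$ is **efficient** if $C_{j,N}(x)\le C_{j,N}(z)$ whenever $N>j$, $z\in X_j(s)$ and $s_N(z)=s_N(x)$.

**Lemma 2** *Valuations exist. Each valuation satisfies $\operatorname{sp}(V_j)\le R_j$, and every strategy conforming to it is efficient.*

**Proof** We have
$$T_{j+1}\cdots T_Nu(s)=\min_{x\in X_j(s)}[C_{j,N}(x)+u(s_N(x))].$$
By Lemma 1, this function has span at most $R_j$ when $N\ge j+L$. This proves the bound. Taking $u=0$ and a diagonal subsequence as $N\to\infty$ gives a valuation.

Let $g_j$ be the mean of $T_jV_j$. Summing the one-period inequalities gives, for $x\in X_j(s)$,

$$C_{j,N}(x)-\sum_{i=j+1}^N g_i\ \ge\ V_j(s)-V_N(s_N(x)), \tag{1}$$

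with equality if $x$ conforms. The right side depends only on the endpoints, so conforming strategies are efficient. QED

## 3 Optimality Criteria and Replacement Rules

Recall from [13] that $x\in X$ is **overtaking optimal** if
$$\liminf_N[C_N(z)-C_N(x)]\ge0,\quad\forall z\in X.$$
It is **weakly overtaking optimal** if this holds with $\limsup$. It is **strongly optimal** if its total cost is finite and least. We call it **average optimal** if it minimizes $\limsup_N C_N(x)/N$, whether or not the minimum is finite. Let $X^o$, $X^e$ and $X^a$ be the sets of overtaking, efficient and average optima.

The *avoidable cost* of $x\in X$ at time $N$ is

$$e_N(x)=C_N(x)-\min\{C_N(z):z\in X,\ s_N(z)=s_N(x)\}.$$

It is nondecreasing in $N$, and it vanishes identically exactly when $x$ is efficient.

A **criterion** on a class of problems assigns to each $d$, $j$ and $s$ a set $\Phi_j(s)\subseteq X_j(s)$ that depends on $d$ only through $d_{j+1},d_{j+2},\dots$. We seek three properties.

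- **Existence.** Each $\Phi_j(s)$ is nonempty.
- **Efficiency.** Each member of $\Phi_j(s)$ is efficient.
- **Time consistency.** If the decision $y$ begins some member of $\Phi_j(s)$, then
$$(y,z)\in\Phi_j(s)\iff z\in\Phi_{j+1}(f(s,y)).$$

The criterion is *measurable* if, for all $j,s,y$, the set of problems for which $y$ begins a member of $\Phi_j(s)$ is universally measurable. It is *Borel* if these sets are Borel. A measurable criterion with all three properties is **admissible**.

**Example.** Let $m=1$ and $L=2$, and start with a worn-out machine. New machines last two periods and have no operating cost or salvage value. All prices are 1, except that $p_2=1/2$.

Total costs are infinite, so there is no strong optimum. The least cost of reaching a purchase in period $i$, that purchase included, is $(i+1)/2$. Hence the only efficient strategies buy in periods $1,3,5,\dots$ or in periods $1,2,4,6,\dots$. Their cost difference alternates between $\pm1/2$. Since overtaking optima are efficient, there are none. Average optimality accepts inefficient strategies.

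Now take any time $j\ge1$ at which the machine is one period old. Replacing at once, and every second period thereafter, is optimal for each horizon $j+2n$. This plan is therefore efficient and weakly overtaking optimal. A firm that adopts it anew each period replaces every period and doubles its average cost. So neither of these two criteria is time consistent.

A **rule with $\mu$ memory values** is a sequence of maps $\pi_j$. Given a problem, a state $s$ and a memory value in $\{1,\dots,\mu\}$, the map $\pi_j$ returns a decision in $Y_j(s)$ and a new memory value. We use the following terms.

- The rule is *memoryless* if $\mu=1$.
- It has *recall $\varphi$*, where $\varphi(j)\le j$, if $\pi_j$ uses only the data of periods $\varphi(j),\varphi(j)+1,\dots$.
- It is *forward-looking* if it has recall $\varphi(j)=j$.
- It is *measurable* if each $\pi_j$ is universally measurable.

Thus a memoryless forward-looking rule knows the date, the machine in place and the entire future, but ignores sunk costs.

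**Lemma 3** *A class of problems has an admissible criterion if and only if it has a measurable, memoryless, forward-looking rule that generates an efficient strategy from every time and state.*

**Proof** Given the rule, let $\Phi_j(s)$ consist of the strategy it generates. Given the criterion, let $\pi_{j+1}$ choose the least decision that begins a member of $\Phi_j(s)$. Suppose this rule generates $x\in X_j(s)$. By time consistency and backward induction, $x_{j+1},\dots,x_N$ followed by any member of $\Phi_N(s_N(x))$ belongs to $\Phi_j(s)$. Hence $x$ reaches $s_N(x)$ at least cost. QED

We shall use two facts about a Borel set $P\subseteq\Omega\times\Omega'$, where $\Omega$ is standard Borel and $\Omega'$ is Polish.

- If every section $P_\omega$ is $\sigma$-compact, then the projection of $P$ on $\Omega$ is Borel (Arsenin–Kunugui [8, Theorem 18.18]).
- If every section is nonempty and countable, then there is a sequence of Borel maps whose set of values at each $\omega$ is $P_\omega$ (Lusin–Novikov [8, Theorem 18.10]).

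## 4 Bounded Costs and Central Optimality

A problem may have many valuations, and planners at different dates must agree on one. They all see the same *metric space* of valuations, so it suffices to single out a point of that space by its geometry alone.

For the next two results, let $F_1,F_2,\dots$ be arbitrary nonexpansive maps of $H$. Let $\mathcal V$ be the set of sequences in $H$ satisfying $V_{j-1}=F_jV_j$. For $V,V'\in\mathcal V$, the number $\operatorname{sp}(V_j-V'_j)$ is nondecreasing in $j$. Put

$$\delta(V,V')=\sup_j\operatorname{sp}(V_j-V_j')=\lim_j\operatorname{sp}(V_j-V_j'),\qquad \gamma=1-1/|S| .$$

A *ball* is a set $\{V\in\mathcal V:\delta(V,Z)\le r\}$ with $Z\in\mathcal V$. The next lemma carries Bohnenblust's radius bound for finite-dimensional spaces [5] over to $\mathcal V$, which need not be convex.

**Lemma 4** *Let $A\subseteq\mathcal V$ be nonempty, with diameter at most $D<\infty$. There exists $V\in\mathcal V$ that lies in every ball containing $A$ and satisfies $\delta(V,V')\le\gamma D$ for all $V'\in A$.*

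**Proof** Fix $N$ and define

$$w_s(t)=\sup_{V'\in A}[V'_N(t)-V'_N(s)],\qquad u=\frac1{|S|}\sum_{s\in S}w_s .$$

For $V'\in A$, the number $w_s(t)-V'_N(t)+V'_N(s)$ lies in $[0,D]$ and is zero when $s=t$. Averaging over $s$ shows that $u(t)-V'_N(t)\in[0,\gamma D]$ for every $t$. Thus $\operatorname{sp}(u-V'_N)\le\gamma D$.

Suppose that the ball with center $Z$ and radius $r$ contains $A$. Then, for $V'\in A$ and $t,t'\in S$,
$$V'_N(t)-V'_N(t')\le Z_N(t)-Z_N(t')+r.$$
The same upper bound therefore holds for $w_s(t)-w_s(t')$, and so for $u(t)-u(t')$. Thus $\operatorname{sp}(u-Z_N)\le r$.

Let $V^N_N$ be $u$ minus its mean, and set $V^N_{j-1}=F_jV^N_j$ for $j\le N$. By nonexpansiveness, both estimates hold at every time $j\le N$. For each $j$, the points $V^N_j$ are bounded as $N\to\infty$. A diagonal limit belongs to $\mathcal V$ and satisfies all the estimates. QED

**Theorem 1** *Suppose that $\mathcal V$ is nonempty and has finite diameter $\Delta$. Put $A_0=\mathcal V$ and*
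$$A_{n+1}=\{V\in A_n:\ \delta(V,V')\le\gamma^{n+1}\Delta,\ \ \forall V'\in A_n\}.$$

*(i) The sets $A_n$ have exactly one common point $V^*$, called the center.*

*(ii) The center for $(F_2,F_3,\dots)$ is $(V_1^*,V_2^*,\dots)$.*

*(iii) Let the maps depend on a parameter $d$ in a standard Borel space, with $F_ju$ jointly Borel in $(d,u)$. If the hypothesis holds for every $d$, then $V^*$ is a Borel function of $d$.*

**Proof** (i) In the product topology, $\mathcal V$ is compact and $\delta$ is lower semicontinuous. Each $A_n$ is an intersection of balls, and so is compact.

Suppose $A_n$ is nonempty with diameter at most $\gamma^n\Delta$. The point supplied by Lemma 4 lies in every ball containing $A_n$. It therefore lies in $A_n$, and hence in $A_{n+1}$. By definition, $A_{n+1}$ has diameter at most $\gamma^{n+1}\Delta$. So the $A_n$ are nested nonempty compact sets whose diameters tend to zero.

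(ii) Deleting $V_0$ is a bijection from $\mathcal V$ onto the solution set for $(F_2,F_3,\dots)$. It preserves $\delta$, because $\delta$ is a limit. Hence it preserves $\Delta$ and carries each $A_n$ onto its counterpart.

(iii) The set $G_0=\{(d,V):V\in\mathcal V(d)\}$ is Borel. For each $r$, the pairs in $\mathcal V(d)^2$ with $\delta>r$ form an open subset of a compact metrizable space, so they form a $\sigma$-compact set. By the Arsenin–Kunugui theorem, $\Delta$ is Borel.

Suppose $G_n=\{(d,V):V\in A_n(d)\}$ is Borel. We obtain $G_{n+1}$ by removing those $(d,V)$ for which

$$\{V'\in A_n(d):\delta(V,V')>\gamma^{n+1}\Delta(d)\}\ne\emptyset.$$

These sets are again $\sigma$-compact, so $G_{n+1}$ is Borel. The graph $\bigcap_nG_n$ of $V^*$ is therefore Borel, and so is $V^*$. QED

We return to equipment replacement. Let $d\in\mathcal D_*$, and put
$$\rho=\liminf_jR_j,\qquad \mathcal N=\{N:R_N\le\rho+1\}.$$
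By Lemma 2, valuations exist and $\Delta\le2\rho$. Let $V^*$ be the center, and let $g_j$ be the mean of $T_jV_j^*$. We measure the costs of a strategy against the benchmark charges $g_j$ by setting

$$J_j(x)=\limsup_{N\in\mathcal N}\Big[C_{j,N}(x)-\sum_{i=j+1}^Ng_i\Big],\qquad U_j(s)=\inf_{x\in X_j(s)}J_j(x).$$

Since $|V_N^*|\le\rho+1$ for $N\in\mathcal N$, inequality (1) and its case of equality show that $U_j$ is finite. Separating the first decision gives

$$U_{j-1}=T_jU_j-g_j. \tag{2}$$

Thus $U$, with its means subtracted, is a valuation. We call a strategy **centrally optimal** if it conforms to this valuation. Let $X^c\subseteq X$ be the set of central optima from $s_0$.

**Theorem 2** *On $\mathcal D_*$, central optimality is an admissible Borel criterion that does not use the calendar date. Moreover, for $d\in\mathcal D_*$:*

*(i) $X^o\subseteq X^c\subseteq X^e$.*

*(ii) If $x\in X^c$, then $C_N(x)\le C_N(z)+R_{N-L}$ for all $z\in X$ and $N\ge L$.*

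*(iii) If $\|d_j\|/j\to0$, then $X^c\subseteq X^a$. If $\|d_j\|\to0$, then $X^c=X^o$.*

**Proof** By Theorem 1, $g_j$ is a Borel function of $(d_j,d_{j+1},\dots)$, and this function is the same for every $j$. Deleting initial data does not change $\rho$. Hence $U_j$ is a function of $(d_{j+1},d_{j+2},\dots)$, again the same for every $j$. Compactness of $X_j(s)$ gives

$$U_j(s)=\inf_{n>j}\ \sup_{M\ge n}\ \min_{x\in X_j(s)}\ \max_{N\in\mathcal N\cap[n,M]}\Big[C_{j,N}(x)-\sum_{i=j+1}^Ng_i\Big],$$

where an empty maximum is $-\infty$. The minimum involves only finitely many decision strings, so $U_j$ is Borel.

Conformity is a separate condition on each decision, and it can always be met. This gives existence and time consistency. Efficiency follows from Lemma 2.

For (i), let $x\in X^o$. Then $J_0(x)\le J_0(z)$ for all $z\in X$, so for every $n$,

$$U_0(s_0)=J_0(x)\ \ge\ C_n(x)-\sum_{i=1}^ng_i+U_n(s_n(x))\ \ge\ U_0(s_0).$$

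The last inequality is a sum of one-period inequalities from (2). Each of them must be an equality, so $x\in X^c$.

For (ii), we argue as in [13]. Follow $z$ until time $N-L$, and then use Lemma 1 to reach $s_N(x)$ at time $N$. This changes only the last $L$ periods, so it costs at most $C_N(z)+R_{N-L}$. Since $x$ is efficient, it costs no more. Part (iii) follows from (i) and (ii). QED

**Remarks.** Stationary random data lie in $\mathcal D_*$ almost surely, with no moment assumption. Indeed, the probability that $R_j\le r$ infinitely often is at least $\Pr(R_0\le r)$.

Theorem 1 uses only nonexpansiveness. It therefore also selects time-consistent relative values for nonhomogeneous Markov decision processes and zero-sum stochastic games on a fixed finite state space, whenever the solution set is nonempty with finite diameter.

We do not claim that central optima can be computed from finite forecasts.

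## 5 Growing Costs and Memory

We now show that arbitrarily slow growth of costs destroys this picture. It does so even among problems for which [13] guarantees that efficient strategies are average optimal.

**Theorem 3** *Let $L\ge3$, $b_j\to\infty$ and $\varphi(j)\to\infty$. There is a random problem in $\mathcal D(b)$ with one type on sale per period, no operating costs, $0\le v_j\le p_j\le\sqrt j$, and optimal average cost zero, for which the following holds.*

*For every measurable rule with recall $\varphi$ and at most $L-2$ memory values, almost surely and for every initial memory value, the generated strategy $x$ satisfies*
$$e_N(x)\to\infty,\qquad e_N(x)\ge C_N(x)/16\ \text{ for infinitely many }N .$$

The construction provides $L-1$ cheap strategies, called lanes. From time to time one lane pays a toll. Much later it reaches a junction from which every lane can be entered. Entering another lane makes the toll an avoidable cost, but the data available at the junction do not show which exit is the right one.

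**Proof** *Step 1: the problem.* Put $q=L-1$. Choose positive multiples $t_0<t_1<\cdots$ of $L$ such that, for each $k\ge1$,

- $t_k\ge t_{k-1}+2L$;
- $\min(b_j,\sqrt j)\ge2\cdot3^k$ for all $j>t_{k-1}$;
- $\varphi(j)\ge t_{k-1}+2L$ for all $j>t_k$.

*Stage $k$* consists of periods $t_{k-1}+1,\dots,t_k$. Every machine has life $L$, except that those bought in periods $t_0,t_1,\dots$ have life $L-1$. Machines acquired by period $t_0$, including the initial one, have zero price and zero salvage value.

Call the purchase periods of a strategy its *epochs*. The *arc* $(i,i')$ means buying in period $i$ and selling at the start of period $i'$. For $i$ in stage $k$, the price is $2\cdot3^k$ and the salvage value is $2\cdot3^k-a(i,i')$. The net cost of the arc is thus $a(i,i')$, which we now specify.

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{1,\dots,q\}$, and write $t=t_{k-1}$. The *toll arc* $(t+1,t+L)$ has net cost $3^k$. The following arcs have net cost zero:

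- $(t+\xi_k,\ t+L+1)$, if $\xi_k\ne1$;
- $(t+r,\ t+r+L)$, for $2\le r\le q$ with $r\ne\xi_k$;
- $(i,\ i+L)$, for $t+L\le i<t_k$;
- $(t_k,\ t_k+r)$, for $1\le r\le q$.

Every other feasible arc starting in stage $k$ is *expensive*, with net cost $2\cdot3^k$. Prices are nondecreasing, so the stated bounds on the data hold.

The variable $\xi_k$ affects only the data of periods before $t_{k-1}+2L$. Consequently,

$$\text{for } j>t_k,\ \pi_j \text{ depends on the problem only through } \xi_{k+1},\xi_{k+2},\dots. \tag{3}$$

For $1\le r\le q$, the *track* from $t+r$ follows the unique inexpensive arc out of each epoch until it passes $t_k$. The one exception is at $t_k$ itself, where it takes the arc to $t_k+\xi_k$. Only the track from $t+1$ pays the toll or visits $t_k$.

The track from $t+r$ ends at $t_k+\sigma_k(r)$, where $\sigma_k$ transposes $1$ and $\xi_k$, and is the identity if $\xi_k=1$. Joining tracks end to end gives $q$ infinite paths, which are the *lanes*. Their starting epochs $t_0+1,\dots,t_0+q$ can all be reached at zero cost.

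Through stage $k$, the arcs of any lane cost less than $3^{k+1}/2$. If the lane does not pay the toll of stage $k$, they cost less than $3^k/2$. In particular, lanes have $C_N=O(\sqrt N)$. All period costs are nonnegative, so the optimal average cost is zero.

*Step 2: leaving the tracks is costly.* By the choice of lives, the first epoch $N$ of any strategy $x$ after $t_k$ lies in $\{t_k+1,\dots,t_k+q\}$. It is therefore an epoch of some lane. At time $N$, the strategy and this lane have the same state. The cost of each is the sum of its completed arcs plus the price $2\cdot3^{k+1}$.

Suppose the arcs of $x$ starting in stage $k$ do not form a track. There are two cases.

- The strategy uses an expensive arc. Its arcs then cost at least $2\cdot3^k$, against less than $3^{k+1}/2$ for the lane.
- It pays the toll, reaches $t_k$, and exits at $N\ne t_k+\xi_k$. Its arcs then cost at least $3^k$, against less than $3^k/2$ for the lane.

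In both cases $e_N(x)>3^k/2$. Also,
$$C_N(x)-e_N(x)<3^{k+1}/2+2\cdot3^{k+1}=15\cdot3^k/2,$$
so $e_N(x)>C_N(x)/16$.

Fix a rule as in the theorem, with $\mu<q$ memory values. Call a lane *followed* if, for some epoch of the lane and some memory value, the rule started just after that purchase generates exactly the remaining epochs of the lane. The same is then true at every later epoch of the lane.

If no lane is followed, every generated strategy leaves the tracks in infinitely many stages. Since $e_N$ is nondecreasing, both conclusions then hold. It remains to show that almost surely no lane is followed.

*Step 3: almost surely, not all lanes are followed.* Let $O_k$ be the set of $r$ such that, for some memory value, the rule started just after a purchase in period $t_k$ next buys in period $t_k+r$. Then $|O_k|\le\mu$. By (3), $O_k$ is a measurable function of $\xi_{k+1},\xi_{k+2},\dots$.

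If all lanes are followed, then $\xi_k\in O_k$ for all large $k$. Integrating successively over $\xi_n,\xi_{n+1},\dots,\xi_M$ gives

$$\Pr(\xi_k\in O_k\ \text{ for } n\le k\le M)\le(\mu/q)^{M-n+1}.$$

For each $n$, this tends to zero as $M\to\infty$.

*Step 4: a zero-one law.* Let $Z_k$ be the set of $r\in\{1,\dots,q\}$ for which the lane through $t_k+r$ is followed. Being followed can be tested at epochs after $t_k$. So, by (3), $Z_k$ is a measurable function of $\xi_{k+1},\xi_{k+2},\dots$. Moreover, $Z_k=\sigma_k(Z_{k-1})$.

Fix $r_0\in\{1,\dots,q\}$ and put $r_k=\sigma_k(r_{k-1})$. This Markov chain is irreducible and aperiodic, with a symmetric transition matrix. Its distribution therefore tends to the uniform one from every starting point. Since $r_0\in Z_0$ if and only if $r_k\in Z_k$, independence gives, for $k>n$,

$$\Pr(r_0\in Z_0\mid\xi_1,\dots,\xi_n)=\sum_{r=1}^q\Pr(r_k=r\mid r_n)\,\Pr(r\in Z_k).$$

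Now $\sum_r\Pr(r\in Z_k)=\mathbb E|Z_0|$ for every $k$. Letting $k\to\infty$ shows that the left side equals $\mathbb E|Z_0|/q$, whatever $n$ and $r_0$ are.

By martingale convergence, the indicator of $\{r_0\in Z_0\}$ almost surely equals this constant. The constant is thus 0 or 1, and it is the same for all $r_0$. Step 3 excludes the value 1. Hence $Z_0=\emptyset$ almost surely. QED

One more memory value is enough, with no restriction on costs.

**Theorem 4** *On the class $\mathcal D$ of all problems with lives at most $L$, there is a Borel forward-looking rule with $\max(1,L-1)$ memory values that generates an efficient strategy from every time, state and memory value.*

**Proof** Among the decision strings joining two given states at two given times, call the lexicographically first one of least cost *preferred*. Substrings of preferred strings are preferred. A *ray* is a strategy, from any time and state, all of whose initial segments are preferred. Rays exist by König's lemma, and tails of rays are rays.

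Call two rays equivalent if their decisions eventually agree, and call the equivalence classes *turnpikes*. The turnpikes are determined by any tail of the data.

*Counting turnpikes.* Suppose rays $x$ and $z$ both buy in periods $i<i'$. Exchange their decisions in periods $i,\dots,i'-1$. Both strategies remain feasible, and their states at time $i'$ are unchanged.

The cost of each changes by the difference between the net costs, resale included, of the machines bought in the two blocks. These two changes are opposite. Neither is negative, so both vanish. Lexicographic minimality then forces the two blocks to be equal.

Thus inequivalent rays share only finitely many epochs. Every ray buys at least once in any $L$ consecutive periods, so there are at most $L$ turnpikes.

If there are exactly $L$, then eventually each buys exactly once in any $L$ consecutive periods. In that case exactly one of them eventually buys at the multiples of $L$, and we *list* only that one. Otherwise we list them all. The list has at most $\max(1,L-1)$ members, and it is determined by the date and any tail of the data.

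*The valuation of a turnpike.* Let $x$ be a ray starting at time $i$. For $j\ge i$ and $N\ge j+L$, put

$$w_{j,N}(s)=\min\{C_{j,N}(z):z\in X_j(s),\ s_N(z)=s_N(x)\}-C_{j,N}(x).$$

Lemma 1, applied in both directions, gives $|w_{j,N}|\le R_j$. Extending $z$ along $x$ shows that $w_{j,N}$ is nonincreasing in $N$. It therefore has a finite limit $w_j$, and for $j>i$,
$$w_{j-1}=T_jw_j-c_j(s_{j-1}(x),x_j).$$

Subtract the means, and extend to earlier times by the maps $F_j$. This gives a valuation $V^\tau$ that depends on $x$ only through its turnpike $\tau$. The function $V^\tau_j$ is determined by $\tau$ and $d_{j+1},d_{j+2},\dots$.

*The rule.* Being a ray is a Borel condition. Each problem has only countably many rays, since it has finitely many turnpikes. By the Lusin–Novikov theorem, the rays starting at times $j$ or later can be enumerated by Borel functions of $(d_{j+1},d_{j+2},\dots)$.

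Number the listed turnpikes in the order of their first appearance in this enumeration, and call this the numbering at time $j$. Equivalence, listing, numbering and the valuations $V^\tau$ are obtained from the enumeration by countably many comparisons and limits. They are therefore Borel.

In period $j$, the rule reads its memory as the number, at time $j-1$, of a listed turnpike $\tau$. Unused values are read as 1. It takes the least decision attaining the minimum in $T_jV^\tau_j$, and it stores the number of $\tau$ at time $j$. This uses only the date and $d_j,d_{j+1},\dots$. The generated strategy conforms to a single valuation, so it is efficient by Lemma 2. QED

Together, these results give the characterization announced in section 1.

**Theorem 5** *Let $b$ be nonnegative and monotone.*

*(i) The class $\mathcal D(b)$ has an admissible criterion if and only if $b$ is bounded or $L\le2$.*

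*(ii) If $b$ is unbounded and $L\ge3$, then the least number of memory values with which a measurable forward-looking rule can generate an efficient strategy for every problem in $\mathcal D(b)$ is $L-1$.*

**Proof** If $b$ is bounded, apply Theorem 2. If $L\le2$, apply Theorem 4 and Lemma 3. Otherwise $b_j\to\infty$ and $L\ge3$. Theorem 3 and Lemma 3 then exclude an admissible criterion, and Theorems 3 and 4 give (ii). QED

The uniform bound on lives cannot be removed from Theorem 2 either.

**Theorem 6** *Allow lives that are finite but not uniformly bounded. For each $\mu\ge1$, there is a random problem with one type on sale per period, zero prices and salvage values, and operating costs in $[0,3]$, on which every measurable forward-looking rule with $\mu$ memory values almost surely generates an inefficient strategy.*

**Proof** Take the arcs of Theorem 3 with $L=\mu+2$, $b_j=j$ and $\varphi(j)=j$. Put $a(i,i)=0$, and recall that $a(i,i')=0$ for $i\le t_0$.

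We stretch time by placing epoch $i$ at period $\theta_i$. Let $\theta_1=1$. Let $\theta_{i+1}-\theta_i$ equal 1 for $i\le t_0$, and $2\cdot3^k$ for $i$ in stage $k$. The initial machine must be replaced at once.

A machine bought at $\theta_i$ may be kept until the start of period $\theta_{i'}$, where $(i,i')$ is the longest arc from $i$. For each arc $(i,i')$, its operating cost in every period of $[\theta_{i'-1},\theta_{i'})$ is

$$1+\frac{a(i,i')-a(i,i'-1)}{\theta_{i'}-\theta_{i'-1}}\in[0,2].$$

A machine bought in any other period has life 1 and operating cost 3.

Consider the first purchase of a strategy outside the grid $\{\theta_i\}$, if there is one. From then on, the strategy must buy in every period up to and including the next grid point. Keeping the previous machine until that point is feasible and strictly cheaper. Hence efficient strategies buy only on the grid.

On the grid, the arc $(i,i')$ costs $a(i,i')+\theta_{i'}-\theta_i$. The added terms cancel between strategies reaching the same epoch. By the comparison in Step 2 above, an efficient strategy must run along a lane.

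The variable $\xi_k$ affects only periods before $\theta_{t_k}$. Steps 3 and 4 therefore apply with epoch $i$ read as period $\theta_i$, and almost surely no lane is followed. QED

**Remarks.** Measurability is essential in Theorem 3. Take the least optimal decision for horizon $N$, and pass to the limit in $N$ along a free ultrafilter. This defines a memoryless forward-looking rule. Each initial segment it generates begins a finite horizon optimum, so its strategies are efficient. Theorem 3 shows that this rule is not measurable when $L\ge3$.

The salvage values in Theorem 3 are not monotone in age, which the model of [13] permits. We make no claim about narrower classes in which technology can only improve.

Theorem 5 has a simple reading when undiscounted data have a fixed positive bound and the net discount factor is $\alpha>0$. For $L\ge3$, an admissible criterion exists exactly when $\alpha\le1$. Up to and including the undiscounted case, the firm can disregard sunk costs and still act efficiently. Once costs may outgrow the rate of interest, even a perfect forecast of the entire future cannot always take the place of a record of the past.
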